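# A third transition in overparameterized binary networks: where typical solutions stop being isolated

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a classifier with $N$ binary weights on random features, trained on $P$ teacher-labelled patterns, Baldassi et al. predicted with the replica method that typical solutions are isolated however small the fixed ratio $P/N$ is. We prove this prediction for the nonlinear model itself and determine exactly how much overparameterization it survives. Almost all solutions are isolated up to $N_\star=(\rho P/\log_2P)^2$, where $\rho$ is an explicit constant. Beyond $N_\star$, almost all solutions belong to one cluster, the one that contains the solutions of large margin. We also find the profile of the critical window, throughout which a typical solution is either isolated or in that cluster. The generalization error of typical solutions has the same limit on both sides.

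The solutions of a non-convex learning problem can be of very different kinds. Ref. [1] studies a binary student on random features and describes two transitions as the number of weights grows. At the interpolation threshold solutions appear, and the typical ones are isolated. At the later local entropy transition, wide regions appear around the solutions of large margin, but they remain rare. In that analysis the isolated solutions dominate at every degree of overparameterization.

Those computations are heuristic and keep $N$ proportional to $P$. Here we let $N$ grow as any power of $P$ and prove that there is a third transition, which we call *melting*. At that point the wide region takes over almost the whole solution space.

Sec. I reviews earlier work and defines the model. Sec. II states the results and explains the mechanism. The proofs are in the appendices.

## I. Binary classifiers on random features

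*Related work.* Isolation of typical solutions of the binary perceptron was predicted in [2] and proved for the symmetric perceptron in [3]. The strongest result we know is due to Gong and Li [4]. They prove isolation at linear distance for a general class of perceptrons with i.i.d. pattern entries, at every fixed $P/N>0$. Rare dense regions were predicted in [5], and wide clusters were constructed at small density in [6]. Discrepancy theory was applied to the perceptron in [7].

These results do not cover random features, whose entries are dependent, and they do not show that isolation ever ends. To our knowledge the melting threshold had not been located even for i.i.d. patterns. Our proof of Theorem 2 uses a variant of the monotonicity argument of [4]. That argument is one-sided, and the main result, Theorem 3, needs other tools.

Gaussian equivalence theorems [8] describe random features on the macroscopic scale. We need, and prove, versions that resolve a single weight flip. The order parameters come from an auxiliary log-concave model of Shcherbina–Tirozzi type, which we treat by the cavity method [9,10].

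*The model.* Fix $\alpha_T>0$, a margin $\kappa\ge0$ and an arbitrarily large constant $A$. Throughout,
$$D\to\infty,\qquad P=\lfloor\alpha_TD\rfloor,\qquad P/A\le N\le P^A .$$
A teacher $\theta\in\mathbb R^D$ of unit norm labels standard Gaussian patterns $\xi^\mu$ by $y^\mu=\operatorname{sign}(\theta\cdot\xi^\mu)$. The vectors $x^\mu=y^\mu\xi^\mu$ are i.i.d. with law $\gamma$, the standard Gaussian conditioned on $\theta\cdot x>0$. Let $f_1,\dots,f_N$ be the normalized columns of an independent standard Gaussian feature matrix $F$. The stability of $x$ for a student $w\in\{\pm1\}^N$ is
$$g_w(x)=\frac1{\sqrt N}\sum_{i=1}^Nw_i\operatorname{sign}(f_i\cdot x).$$
We call $w$ a *solution* if $g_w(x^\mu)>\kappa$ for all $\mu$, and write $Z$ for the number of solutions. This is the model of [1].

A *cluster* is a connected component of the solution set under single flips. A solution is *isolated* if it is alone in its cluster. We write $\mathbb Q$ for the joint law of the disorder and a uniformly chosen solution $w$. Its total mass is $\mathbb P(Z>0)$.

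## II. Geometry of the solutions as the network grows: the melting threshold

The admissible values of $\sqrt N g_w(x^\mu)$ are the integers above $\kappa\sqrt N$ with the parity of $N$. Number them $0,1,2,\dots$ in increasing order. The number attained is the *level* $\ell_\mu$ of pattern $\mu$. A flip changes every level by $\pm1$.

The *core* is the set of solutions satisfying
$$\sum_\mu(\ell_\mu+1)^{-2}\le c_0/\ln N, \tag{1}$$
for a small constant $c_0$. It includes every solution of margin $\kappa+C\sqrt{(P/N)\ln N}$. By Lemma 9 it lies in a single cluster $\mathcal C$, which we take to be empty if the core is empty.

*Phase diagram.* The results below give the following picture, for every fixed $\epsilon>0$.

1. If solutions exist and $N\le(1-\epsilon)N_\star$, almost all of them are isolated.
2. From $N$ of order $P\sqrt{\ln P}$ onwards, the cluster $\mathcal C$ is exponentially large. Below $N_\star$ it is still atypical.
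3. If $N\ge(1+\epsilon)N_\star$, almost all solutions lie in $\mathcal C$.

*Typical solutions.* Put $\mu_1^2=2/\pi$ and $\mu_\star^2=1-2/\pi$. Let $\Phi$ be the normal distribution function and let $u,z$ be independent standard Gaussians. For $r\in\mathbb R$, $s\ge0$ and $V>0$ set
$$h=r|u|+sz,\qquad\sigma^2=\mu_\star^2+V,\qquad\mathcal G(h)=\ln\Phi\big((h-\kappa)/\sigma\big).$$
The following system corresponds to the limit $P/N\to0$ of the saddle point equations of [1]:
$$r=\alpha_T\mu_1^2\,\mathbb E\big[|u|\mathcal G'(h)\big],\qquad s^2=\alpha_TV^2\,\mathbb E\big[\mathcal G'(h)^2\big],\qquad\frac1V=\frac1{\mu_1^2}-\alpha_T\,\mathbb E\,\mathcal G''(h). \tag{2}$$
It has exactly one solution (Lemma 6). With that solution we define
$$\rho=\mathbb E\,\mathcal G'(h),\qquad N_\star=\Big(\frac{\rho P}{\log_2P}\Big)^2. \tag{3}$$
The constant $\rho$ is the density of the stability distribution at its lower edge.

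**Theorem 1.** *If $N\ge D^{3/2}$, the generalization error of a uniformly chosen solution converges in probability to*
$$\frac1\pi\arccos\frac r{\sqrt{r^2+s^2+\sigma^2}} .$$

This is the plateau predicted in [1].

*The landscape around a typical solution.* The next result covers the whole range of $N$.

**Theorem 2.** *There are constants $c,C_0>0$ such that the following hold.*

*(a) The $\mathbb Q$-measure of the event that $w$ has another solution within Hamming distance*
$$R=\Big\lfloor\frac{cP^2}{N\ln^2(2+N/P)}\Big\rfloor$$
*tends to zero.*

*(b) With probability tending to one, $Z>0$ if $N\ge C_0P$, and the core has at least $2^{cN}$ elements if $N\ge C_0P\sqrt{\ln P}$.*

At fixed $P/N$ the radius is linear in $N$. This proves the isolation predicted in [1], wherever solutions exist.

*Melting transition.* Our main result says exactly where isolation ends and what replaces it.

**Theorem 3.** *There is a deterministic sequence $\rho_D\to\rho$ with the following property. Let $N\ge C_0P$, and let $\mathsf N$ be Poisson with mean $\lambda=2\rho_DP/\sqrt N$. Then*
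$$\mathbb Q(w\text{ is isolated})=\mathbb P(\mathsf N>\log_2N)+o(1),\qquad\mathbb Q(w\in\mathcal C)=\mathbb P(\mathsf N\le\log_2N)+o(1).$$
*In particular, for fixed $\epsilon>0$ and $t\in\mathbb R$:*

- *if $N\le(1-\epsilon)N_\star$, the fraction of isolated solutions tends to one in probability;*
- *if $N\ge(1+\epsilon)N_\star$, then $|\mathcal C|/Z\to1$ in probability;*
- *if $\lambda=\log_2N+(t+o(1))\sqrt{\log_2N}$, the two probabilities tend to $\Phi(t)$ and $1-\Phi(t)$.*

The mechanism is as follows. The number $n_0$ of patterns at level zero is asymptotically Poisson with mean $\lambda$. Each of them forbids about half of the flips, so a first flip is available when $N2^{-n_0}\gg1$.

That flip raises all $n_0$ patterns at once, and only about $\lambda/2$ others fall to level zero. The second flip is therefore much easier than the first. This slack suffices to push all the low patterns upwards, and the core is reached in $O(\ln^8N)$ flips.

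## III. Concluding remarks

Typical solutions of this model stay isolated until the number of weights is almost quadratic in the number of patterns. They then join the wide cluster with no intermediate phase. By Theorem 1 this does not change their limiting generalization error, so membership of the wide cluster does not by itself improve prediction.

We have not proved the values of the interpolation and local entropy thresholds computed in [1]. Our results are asymptotic, and the errors in Theorem 3 decay slowly. It would be interesting to know whether local dynamics mixes rapidly on $\mathcal C$ above $N_\star$.

## Appendix A: Preliminary definitions and tools

The constants $c,C$ may depend on $\alpha_T,\kappa,A$ and on fixed parameters such as $K$ below. "W.o.p." means with probability $1-O(D^{-K})$ for every $K$. We write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, and set $T=D^{0.01}$ and $\varepsilon_0=D^{-1/2}\ln D$.

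Let $X$ be the matrix with rows $x^\mu$. W.o.p.,
$$\max_{i\ne j}|f_i\cdot f_j|\le\varepsilon_0, \tag{4}$$
$$\|X\|\le C\sqrt D,\qquad\max_{\mu,\nu}|x^\mu\cdot x^\nu/D-\delta_{\mu\nu}|\le\varepsilon_0. \tag{5}$$

The function $\zeta(y)=\operatorname{sign}y-\mu_1y$ has Hermite rank 3 and Gaussian variance $\mu_\star^2$. We decompose
$$g_w(x)=v_w\cdot x+\eta_w(x),\qquad v_w=\frac{\mu_1}{\sqrt N}\sum_iw_if_i,\qquad\eta_w(x)=\frac1{\sqrt N}\sum_iw_i\zeta(f_i\cdot x).$$
For fixed $w$, the family $(w_if_i)$ has the same law as $(f_i)$.

Besides standard Poincaré and concentration inequalities, we use five known results.

- **(T1)** [11] If $(z_j)$ is centered Gaussian with unit variances and covariance at most $pI$, then $\mathbb E\exp(\sum_ju_j\operatorname{sign}z_j)\le e^{p|u|^2/2}$.
- **(T2)** [12] A $D\times n$ standard Gaussian matrix with $n\le D/2$ has a singular value below $\varepsilon\sqrt D$ with probability at most $(C\varepsilon)^{D/2}$.
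- **(T3)** (Bernstein) Martingale differences with conditional subexponential norms at most $b_k$ have a sum exceeding $t$ in modulus with probability at most $2\exp(-c\min\{t^2/\sum b_k^2,\ t/\max b_k\})$.
- **(T4)** [13] If $a_i\in\{\pm1\}^P$ and $|t_i|\le1$, there are signs $w_i$ with $\|\sum_i(w_i-t_i)a_i\|_\infty\le C\sqrt P$.
- **(T5)** [14] Any $n$ vectors in the Euclidean unit ball of $\mathbb R^P$ with zero sum can be ordered so that all partial sums have sup norm at most $C\sqrt{\ln(2nP)}$.

## Appendix B: Gaussian equivalence at the scale of one flip

In Lemmas 1 and 2, $w$ is fixed, $cD\le N\le D^C$, and $\xi$ is standard Gaussian. The function $H(\xi)$ satisfies $|H|\le1$ and does not depend on $F$.

**Lemma 1.** *Fix $K$. Outside an event for $F$ of probability $e^{-cD\ln D}$,*
$$\big|\mathbb E_\xi He^{itg_w}\big|\le D^{-K}\qquad\text{for all }T\le|t|\le\pi\sqrt N/2 .$$

*Proof.* Let $k=\lfloor\delta D\rfloor$ with $\delta\le1/4$, and let $\vartheta=t/\sqrt N$. Let $\Xi$ have independent columns $\xi_1,\dots,\xi_{2k}$. By independence of the features,
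$$\mathbb E_F\big|\mathbb E_\xi He^{itg_w}\big|^{2k}\le\mathbb E_\Xi|\chi|^N,\qquad\chi=\mathbb E_f\exp\Big(i\vartheta\sum_j(-1)^j\operatorname{sign}(f\cdot\xi_j)\Big),$$
where we may take $f\sim N(0,I/D)$.

By (T2) and the usual norm bound, the singular values of $\Xi/\sqrt D$ lie in $[1/T,\ln D]$ except with probability $e^{-cD\ln D}$. For such $\Xi$ write $f\cdot\xi_j=y_j+z_j/T$. Here the $z_j$ are i.i.d. standard Gaussians, and $y$ is an independent Gaussian vector with covariance at most $(\ln D)^2I$.

Given $y$, the expectation factorizes. Each $j$ with $|y_j|\le1/T$ contributes a factor of modulus at most $e^{-c\vartheta^2}$. Hence $|\chi|\le\mathbb Ee^{-c\vartheta^2M}$, where $M=\sum_j(1-T|y_j|)_+$.

We have $\mathbb EM\ge ck/(T\ln D)$, and the Poincaré inequality gives $\operatorname{Var}M\le2kT^2\ln^2D$. So $\mathbb P(M<\mathbb EM/2)\le D^{-1/2}$. With $a=c\vartheta^2k/(T\ln D)$,
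$$|\chi|\le D^{-1/2}+(1-D^{-1/2})e^{-a}\le e^{-c\min(a,\ln D)} .$$
Since $Na\ge cTk/\ln D$, the moment is at most $e^{-cD\ln D}$ for large $D$, with $c$ independent of $\delta$. Choose $\delta$ small in terms of $K$, and apply Markov's inequality on a polynomially fine grid of $t$. ∎

**Lemma 2.** *Outside an event of probability $e^{-cD\ln D}$, uniformly over $y$ with $y\sqrt N\in N+2\mathbb Z$,*
$$\tfrac{\sqrt N}2\,\mathbb E_\xi\big[H\,1\{g_w=y\}\big]=\mathbb E_\xi\big[H\varphi_{\mu_\star}(y-v_w\cdot\xi)\big]+O(D^{-0.04}).$$

*Proof.* We use the inversion formula
$$\tfrac{\sqrt N}2\,1\{g_w=y\}=\frac1{2\pi}\int_{|t|\le\pi\sqrt N/2}e^{it(g_w-y)}\,dt. \tag{6}$$
Lemma 1 handles $|t|\ge T$. For fixed $|t|\le T$ and fixed complex $H$ we claim that
$$\mathbb P\Big(\big|\mathbb E_\xi H\,(e^{it\eta_w}-e^{-\mu_\star^2t^2/2})\big|>D^{-0.05}\Big)\le e^{-D^{1.1}}. \tag{7}$$
The lemma follows by applying (7) to $He^{iv\cdot\xi}$, with $(t,v)$ in a polynomially fine net of $\{|t|\le T,\ |v|\le T\sqrt N\}$. This net has size $e^{O(D\ln D)}$.

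To prove (7), let $G$ and $\omega$ be real, with $|G|\le1$ and $\omega$ of Hermite rank at least $q$. For $f$ on the unit sphere, the Hermite expansion gives
$$\mathbb E_\xi[G(\xi)\omega(f\cdot\xi)]=\sum_{j\ge q}\omega_j\langle G_j,f^{\otimes j}\rangle,\qquad\sum_j|G_j|^2\le1 .$$
For even $p$, $j\ge q$ and independent uniform $f,f'$,
$$\mathbb E\langle G_j,f^{\otimes j}\rangle^p\le|G_j|^p\big(\mathbb E(f\cdot f')^{pj}\big)^{1/2}\le|G_j|^p(pq/D)^{pq/4}.$$
So the sum has $L^p$ norm at most $\|\omega\|_2(pq/D)^{q/4}$.

Now reveal the features one at a time, taking $w_i=1$. The martingale increments of $\mathbb E_\xi He^{it\eta_w}$ are centered versions of $\mathbb E_\xi[G_ie^{it\zeta(f_i\cdot\xi)/\sqrt N}]$, with $|G_i|\le1$ determined by the past. The exponential is the sum of a constant, the rank 3 term $it\zeta/\sqrt N$, and a centered term of $L^2$ norm $O(T^2/N)$.

The increments therefore have subexponential norm $O(T^2N^{-1/2}D^{-3/4})$, and (T3) gives the required concentration. Finally,
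$$\mathbb E_Fe^{it\eta_w(\xi)}=\big(\mathbb E_f\cos(t\zeta(f\cdot\xi)/\sqrt N)\big)^N=e^{-\mu_\star^2t^2/2}+O(T^4D^{-1/2})$$
in $L^1(d\xi)$, because $\mathbb E_f\zeta(f\cdot\xi)^2=\mu_\star^2+O(D^{-1/2})$ in $L^1$. ∎

We also need relative errors, for test functions that may depend on $F$. Fix $K$ and put $\Lambda=T^2$. Call $\psi(x,y)$ *admissible* if $D^{-K}\le\psi\le D^K$ and $|\partial_y^j\psi|\le\Lambda^j\psi$ for $j=1,2,3$.

**Lemma 3.** *Let $N\ge D^{3/2}$ and let $F$ satisfy (4). Let $\psi$ be admissible and $\gamma(B)\ge D^{-K}$. Then all but a fraction $e^{-D^{1.2}}$ of the $w\in\{\pm1\}^N$ satisfy*
$$\mathbb E_\gamma\big[1_B\,\psi(x,g_w(x))\big]=(1+O(D^{-0.05}))\,\mathbb E_{\gamma,z}\big[1_B\,\psi(x,v_w\cdot x+\mu_\star z)\big].$$

*Proof.* We start with a moment bound of Taqqu's type [15]. For $\omega$ of polynomial growth and Hermite rank at least $q$, and fixed even $p$,
$$\Big\|\sum_iu_i\,\omega(f_i\cdot\xi)\Big\|_p\le C_p\big(1+\sqrt N\varepsilon_0^{q/2}\big)|u|. \tag{8}$$
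To see this, expand the $p$-th power and consider a term in which exactly $k$ indices occur once. Taylor expand the joint Gaussian density in the correlations. Each derivative in a correlation acts as two spatial derivatives. At zero correlation the integral vanishes unless each of the $k$ variables receives at least $q$ of them. The term is thus $O(\varepsilon_0^{qk/2})$, and $\sum|u_i|\le\sqrt N|u|$ gives (8).

Put $J(w)=\mathbb E_\gamma[1_B\psi(x,\eta_w(x))]$ and $\zeta_i=\zeta(f_i\cdot x)$. Let $\pi$ be the probability measure proportional to $1_B\psi(x,\eta_w(x))\gamma(dx)$. Its density is at most $D^{3K}$. Flipping $w_i$ multiplies $J$ by
$$1-2w_iN^{-1/2}\,\mathbb E_\pi[\zeta_i\,\partial_y\ln\psi]+O(\Lambda^2\ln D/N).$$
By duality in $\ell^2$, Hölder's inequality and (8), the squared changes of $\ln J$ sum to at most
$$C\Lambda^2D^{6K/p}(N^{-1}+\varepsilon_0^3)+C\Lambda^4\ln^2D/N\le D^{-1.4}$$
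for large $p$. By the log-Sobolev inequality on the cube, $\ln J$ is subgaussian with variance proxy $O(D^{-1.4})$. So $|\ln J-\ln\mathbb E_wJ|\le D^{-0.05}$ outside a fraction $e^{-cD^{1.3}}$.

Next we compute $\mathbb E_wJ$. Outside a set of $x$ of measure $D^{-10K}$ we have $\max|\zeta_i|\le\ln D$ and, by (8), $|N^{-1}\sum\zeta_i^2-\mu_\star^2|\le D^{-0.2}$. For such $x$, replace the $w_i$ by Gaussians one at a time.

Convolution preserves the derivative bounds, so each replacement has relative error $O((\Lambda\ln D)^3N^{-3/2})$. Adjusting the variance costs $O(\Lambda^2D^{-0.2})$. Hence
$$\mathbb E_wJ=(1+O(D^{-0.1}))\,\mathbb E[1_B\psi(x,\mu_\star z)].$$

Apply all this to $\psi(x,v\cdot x+y)$, with $v$ in a $1/D$-net of the ball of radius $\sqrt N$. The net has size $e^{O(D\ln D)}$. Rounding $v_w$ to the net has relative error $O(\Lambda D^{-1/2})$, since $\gamma(|x|>2\sqrt D)\le e^{-cD}$. ∎

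## Appendix C: Number of solutions and order parameters

Everything in this appendix also holds with $P-1$ patterns.

### 1. Average over the features

Condition on $X$ satisfying (5). Let $a_i=(\operatorname{sign}(f_i\cdot x^\mu))_\mu$ and $b_i=(a_i,\sqrt Df_i)\in\mathbb R^{P+D}$. The $b_i$ are i.i.d., have $|b_i|^2=P+D$, and are $O(1)$-subgaussian by (T1). Define the Gaussian vector
$$Y=\big(Xv+\mu_\star z,\ \sqrt D\,v/\mu_1\big),\qquad v\sim N(0,\mu_1^2I/D),\quad z\sim N(0,I_P).$$
Its covariance has spectrum in $[c,C]$. By the arcsine formula for sign correlations and (5), it differs from the covariance of $b_i$ by at most $D^{-0.4}$ in operator norm.

The next lemma is a multiplicative form of Lindeberg's replacement method.

**Lemma 4.** *Fix $K$. Let $e^{-KD}\le\Psi\le2$ be a function on $\mathbb R^{P+D}$ that does not depend on $F$, and put $\Psi_m(y)=\mathbb E\Psi(y+\sqrt mY)$. Suppose $n,n_1\le D^C$ and $n_1\ge C_1D$, with $C_1$ large. Then for $0<t\le D$,*
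$$\Big|\ln\mathbb E_w\Psi_{n_1}\Big(\sum_{i\le n}w_ib_i\Big)-\ln\Psi_{n_1+n}(0)\Big|\le t+\frac{CD^2}{n_1}+D^{0.7}$$
*except with probability $2e^{-ct^2n_1/D^2}$. Here $w$ is uniform on the cube.*

*Proof.* Change coordinates so that $Y$ is standard. Put $m=n_1+n-k$ and $M_k=\mathbb E_w\Psi_m(\sum_{i\le k}w_ib_i)$. Shifting the Gaussian variable gives
$$\frac{M_k}{M_{k-1}}=\frac{\mathcal R(b_k)}{\mathbb E\mathcal R(Y)},\qquad\mathcal R(b)=e^{-|b|^2/2m}\,\mathbb E_{y\sim\pi}\cosh\frac{y\cdot b}{\sqrt m}.$$
The probability measure $\pi$ is determined by $b_1,\dots,b_{k-1}$. Its density with respect to the standard Gaussian is at most $2e^{KD}$. So the region $|y|>C\sqrt D$ contributes at most $e^{-D}$ to $\mathcal R(b_k)$.

On the remaining region use $1\le\cosh a\le e^{a^2/2}$, subgaussianity and Jensen's inequality. They show that $\ln\mathcal R(b_k)$ has conditional subexponential norm $O(D/m)$. Expanding to second order,
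$$\mathbb E\ln\mathcal R(b_k)=\frac{\mathbb E_\pi\mathbb E_b[(y\cdot b)^2-|b|^2]}{2m}+O(D^2/m^2).$$
The same formula holds for $\ln\mathbb E\mathcal R(Y)$, with $Y$ in place of $b$. Thus $\ln(M_k/M_{k-1})$ has conditional mean $O(D^{0.6}/m+D^2/m^2)$. Sum over $k$ and apply (T3). ∎

**Lemma 5.** *(a) If $n\ge C_2D$, then w.o.p. the matrix $(a_1,\dots,a_n)$ has norm at most $C\sqrt n$, and the set $\{\sum_{i\le n}t_ia_i:|t_i|\le1\}$ contains the centered Euclidean ball of radius $cn$.*

*(b) If $N\ge C_0P$, then w.o.p. $Z\ge2^Ne^{-CD}$.*

*Proof.* (a) The norm bound is standard for independent subgaussian columns. The support function of the set is $\sum_i|u\cdot a_i|$. For unit $u$, the variable $u\cdot a_i$ is subgaussian with variance at least $c$, so $\mathbb E|u\cdot a_i|\ge c$. Concentration and a net of the sphere give the uniform lower bound $cn$.

(b) Reserve $n'=C'D\le N/2$ weights and let $n=N-n'$. Apply Lemma 4 with $t=D$, with $n_1$ a large multiple of $D$, and with
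$$\Psi=1\{y_\mu>\kappa\sqrt N\ \ \forall\mu\le P\}+e^{-KD}.$$
The vector $\sqrt{n+n_1}\,Y$ lies in this orthant with probability at least $e^{-CD}$, and we take $K$ larger than this $C+4$. Discard the event $|Y|>C\sqrt D$.

We find that, for a fraction $e^{-CD}$ of the choices of the first $n$ weights, $\sum_{i\le n}w_ia_i$ is within Euclidean distance $CD$ of the orthant. For $C'$ large, part (a) lets fractional reserved weights cover this deficit and add $C\sqrt P$ to every coordinate. Round them using (T4). Fixing the reserved weights costs a factor $2^{-n'}$. ∎

### 2. The auxiliary log-concave model

Let $U(y)=\ln\Phi((y-\kappa)/\mu_\star)$, so that $-\mu_\star^{-2}\le U''\le0$. Let $z_0$ be the probability that the first $P$ coordinates of $Y$ exceed $\kappa$. Given this event, $v$ has law
$$\nu(dv)\propto\exp\Big(-\frac{D|v|^2}{2\mu_1^2}+\sum_\mu U(x^\mu\cdot v)\Big)dv .$$
By strong log-concavity, 1-Lipschitz functions are subgaussian under $\nu$ with variance proxy $\mu_1^2/D$. Jensen's inequality gives $z_0\ge\exp(-CD-C\|X\|^2)$. So the moments of $|v|$ under $\nu$ are polynomially bounded in $\|X\|/\sqrt D$.

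Let $\bar v$ be the mean of $\nu$, and put $\hat r=\theta\cdot\bar v$, $\hat s=|\bar v-\hat r\theta|$ and $\hat V=\mathbb E_\nu|v-\bar v|^2$. None of these depends on $F$.

**Lemma 6.** *System (2) has exactly one solution. W.o.p., $(\hat r,\hat s,\hat V)$ is within $D^{-0.1}$ of its expectation, and this expectation converges to the solution.*

*Proof. Concentration.* The derivative of $\mathbb E_\nu\phi$ with respect to $X$, in a direction $E$ of unit Frobenius norm, is $\operatorname{Cov}_\nu(\phi,U'(Xv)\cdot Ev)$. On the convex set $\|X\|\le C\sqrt D$, the second argument has $v$-gradient $O(\sqrt D(1+|v|))$. By the Poincaré inequality, $\bar v$ and $\mathbb E_\nu|v|^2$ are $O(D^{-1/2})$-Lipschitz in $X$ on that set. Gaussian concentration applies, because $\gamma$ is a 1-Lipschitz image of the standard Gaussian.

*Limit points.* Take a subsequence along which the expectations converge to $(r,s,V)$. With $X_\mu=x^\mu\cdot v$, integration by parts in $v$ gives
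$$\frac{D\bar v}{\mu_1^2}=\sum_\mu\mathbb E_\nu[U'(X_\mu)]\,x^\mu,\qquad\frac{D\hat V}{\mu_1^2}=D+\sum_\mu\operatorname{Cov}_\nu(U'(X_\mu),X_\mu). \tag{9}$$

Let $\nu'$ be the measure without pattern $\mu$. By Jensen's inequality, $d\nu/d\nu'\le\exp(C+C\,\mathbb E_{\nu'}X_\mu^2)$, and this bound is tight as a sequence of random variables. So $\nu'$ has the same limiting order parameters. The same bound and subgaussianity show that $\mathbb E_\nu X_\mu^2$ has bounded moments, which gives uniform integrability below.

For independent samples $v^j$ from $\nu'$, the vectors $v^j-\mathbb E_{\nu'}v$ have squared norms tending to $V$. They are asymptotically orthogonal to each other, to $\theta$ and to $\mathbb E_{\nu'}v$. Since $x^\mu$ is independent of $\nu'$, the pair formed by $\theta\cdot x^\mu$ and the $\nu'$-law of $X_\mu$ converges in distribution to $(|u|,N(h,V))$.

Under $N(h,V)$ tilted by $e^U$, the mean of $U'$ is $\mathcal G'(h)$. The mean of the variable is $h+V\mathcal G'(h)$, and its covariance with $U'$ is $V\mathcal G''(h)$. Multiply the first identity in (9) by $\theta$ and by $\bar v$, and take expectations in both identities:
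$$r=\alpha_T\mu_1^2\,\mathbb E|u|\mathcal G',\qquad r^2+s^2=\alpha_T\mu_1^2\,\mathbb E\big[(h+V\mathcal G')\mathcal G'\big],\qquad V=\mu_1^2(1+\alpha_TV\,\mathbb E\mathcal G'').$$
The last equation forces $V>0$. Since $\mathbb Ez\mathcal G'=s\,\mathbb E\mathcal G''$, these equations give (2).

*Uniqueness.* We use a displacement convexity argument, in the spirit of [16]. Take two solutions $j=1,2$, with the same $(u,z)$. Let $X_j$ have density $p_j\propto e^{U(x)-(x-h_j)^2/2V_j}$. Its mean is $m_j=h_j+V_j\mathcal G_j'$ and its variance is $V_jy_j$, where $y_j=1+V_j\mathcal G_j''$.

Couple the two by an increasing map $X_2=\Theta(X_1)$, and let $\Gamma>0$ be their covariance. Write $\Delta$ for the difference between the two solutions. Integration by parts gives
$$\mathbb E\big[(X_1-X_2)\big((\ln p_1)'(X_1)-(\ln p_2)'(X_2)\big)\big]=\mathbb E\big[(\Theta'-1)^2/\Theta'\big].$$
Since $U$ is concave, it follows that
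$$0\ge\Delta m\,\Delta\mathcal G'+y_1+y_2-\Gamma(V_1^{-1}+V_2^{-1})+\mathbb E\big[(\Theta'-1)^2/\Theta'\big]. \tag{10}$$

The Stein kernel $\omega$ of $X_1$ is defined by $\operatorname{Cov}(X_1,\phi(X_1))=\mathbb E\omega\phi'$. Strong log-concavity gives $0\le\omega\le V_1$. By Cauchy–Schwarz with weight $\omega$, the last term of (10) is at least $(\Gamma-V_1y_1)^2/(V_1\Gamma)$.

The terms after $\Delta m\,\Delta\mathcal G'$ therefore sum to at least $y_2-y_1-\Gamma/V_2+V_1y_1^2/\Gamma$. This decreases in $\Gamma$, and $\Gamma\le\sqrt{V_1y_1V_2y_2}$. So it is at least
$$(y_2-y_1)\Big(1-\sqrt{\tfrac{V_1y_1}{V_2y_2}}\Big)\ge(y_2-y_1)\Big(1-\sqrt{\tfrac{V_1}{V_2}}\Big).$$

Now average over $(u,z)$, and put $\beta_j=s_j/V_j$. By (2) and Cauchy–Schwarz,
$$\alpha_T\mathbb E(y_2-y_1)=\frac{V_2-V_1}{\mu_1^2},\qquad\alpha_T\mathbb E\,\Delta h\,\Delta\mathcal G'=\frac{(\Delta r)^2+(\Delta s)^2}{\mu_1^2}-\Delta s\,\Delta\beta,\qquad\alpha_T\mathbb E\,\Delta(V\mathcal G')\,\Delta\mathcal G'\ge\Delta s\,\Delta\beta .$$
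Thus $0\ge(\Delta r)^2+(\Delta s)^2+(V_2-V_1)(1-\sqrt{V_1/V_2})$, and the two solutions coincide. ∎

We define $\rho_D$ by formula (3), evaluated at the expectation of $(\hat r,\hat s,\hat V)$ for $P-1$ patterns. Then $\rho_D\to\rho$.

### 3. Return to binary weights and generalization error

**Lemma 7.** *Let $N\ge D^{3/2}$. W.o.p., for every unit vector $e$, all but a fraction $e^{-D^{0.9}}$ of the solutions satisfy*
$$|e\cdot(v_w-\bar v)|\le1/T,\qquad\big||v_w-\bar v|-\hat V^{1/2}\big|\le1/T .$$

*Proof.* Let $\delta=D^{-0.1}$. We use Lemma 4 with $n_1=\lceil\delta^2N\rceil$, $t=D^{0.9}$ and $K$ large. Its error is then at most $2D^{0.9}$, and its failure probability is at most $2e^{-cD^{1.1}}$.

The ball $|Y|\le C\sqrt D$ carries all but $e^{-KD}$ of the Gaussian mass. On it, a shift of length $a\sqrt D$ or a dilation by $1+a$ changes the density by a factor $e^{O(aD)}$, for $0<a\le1$.

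*Lower bound on $Z$.* Reserve $n'=\lceil\delta N\rceil$ weights. Argue as in Lemma 5(b), with the orthant $\{y_\mu>\kappa\sqrt N+\sqrt{n'}\ln D\}$. For a fraction $z_0\exp(-CD^{0.95}\ln D)$ of the choices of the other weights, the deficit has norm at most $C\sqrt{n_1D}$.

By Lemma 5(a), the deficit equals $\sum t_ia_i$ over the reserved indices, with $|t_i|\le C\sqrt{D/N}$. Draw the reserved weights independently with means $t_i$. By Hoeffding's inequality this gives a solution with probability at least $1/2$.

The relative entropy of this law with respect to the uniform one is at most $\sum t_i^2\le C\delta D$. So a fraction $e^{-C\delta D}$ of the completions are solutions. Hence $Z\ge2^Nz_0e^{-D^{0.96}}$.

*Upper bound.* Let $\mathcal A\subset\mathbb R^D$ not depend on $F$, and let $\mathcal A^+$ be its $2\delta$-neighborhood. Write $y'$ for the last $D$ coordinates of $y$, and take
$$\Psi=1\big\{y_\mu>(\kappa-\delta\ln D)\sqrt N\ \ \forall\mu,\quad\mu_1y'/\sqrt{ND}\in\mathcal A^+\big\}+e^{-KD}.$$
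Every solution with $v_w\in\mathcal A$ has $\Psi_{n_1}(\sum_iw_ib_i)\ge1/2$. Also $\Psi_{n_1+N}(0)\le e^{D^{0.95}}(z_0\nu(\mathcal A^+)+e^{-KD})$. The fraction of solutions with $v_w\in\mathcal A$ is therefore at most $e^{D^{0.97}}\nu(\mathcal A^+)+e^{-D}$.

Take for $\mathcal A$ the set where one of the two deviations exceeds $1/(2T)$. Then $\nu(\mathcal A^+)\le Ce^{-cD^{0.98}}$. A union bound over a $1/N$-net of directions $e$ finishes the proof. ∎

*Proof of Theorem 1.* By Lemmas 6 and 7, $\theta\cdot v_w\to r$ and $|v_w|^2\to r^2+s^2+V$ in probability. By Lemma 5(b), the exceptions in Lemma 3 are a vanishing fraction of the solutions. Apply that lemma to logistic upper and lower approximations of $1\{y\le0\}+1/D$. The error is then $\mathbb P_{\gamma,z}(v_w\cdot x+\mu_\star z\le0)+o(1)$, and this probability equals $\pi^{-1}\arccos\big(\theta\cdot v_w/\sqrt{|v_w|^2+\mu_\star^2}\big)$. ∎

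## Appendix D: Stability distribution at the lowest levels

Let $\mathcal F_\mu$ be generated by $F$, $w$ and the patterns other than $x^\mu$. Let $\langle\cdot\rangle$ be the uniform average over the solutions of those $P-1$ constraints, and put $m_\mu(x)=\langle1\{g_w(x)>\kappa\}\rangle$. Under $\mathbb Q$, the law of $(w,x^\mu)$ and the remaining disorder is
$$\mathbb P(d\,\text{rest})\;\langle dw\rangle\;\frac{1\{g_w(x)>\kappa\}}{m_\mu(x)}\,\gamma(dx). \tag{11}$$

**Proposition 8.** *Let $N\ge D^{3/2}$. Outside an event in $\mathcal F_\mu$ of $\mathbb Q$-measure at most $N^{-5}$:*

*(a) the conditional law of $x^\mu$ given $\mathcal F_\mu$ is at least $\frac12 1\{g_w>\kappa\}\gamma$;*

*(b) for $0\le\ell\le\sqrt N$,*
$$\mathbb Q(\ell_\mu=\ell\mid\mathcal F_\mu)=\frac2{\sqrt N}\Big(\rho_D+O\big(D^{-c}+\ell/\sqrt N\big)\Big).$$

*Moreover $\mathbb Q(m_\mu(x^\mu)<D^{-K})\le N^{-5}$ for some constant $K$.*

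*Proof.* We work on the w.o.p. events of the previous lemmas for the other $P-1$ patterns. Write $m=m_\mu$, $\hat\sigma^2=\mu_\star^2+\hat V$ and $\varepsilon=D^{-K}$. Define
$$m_1(x)=\Phi\Big(\frac{\bar v\cdot x-\kappa}{\hat\sigma}\Big)+\varepsilon,\qquad\psi_0(y)=\Phi\Big(\frac{y-\kappa}{\mu_\star}\Big)+\varepsilon .$$
Since $|\bar v|\le C$, we can fix $K$ so that $\mathbb E_\gamma[\varepsilon/m_1]\le N^{-10}$.

Below, $\approx$ means equality up to a factor $1+O(D^{-c})$. For $\sigma$ of order one, the logarithms of $\Phi(y/\sigma)+\varepsilon$ and $\varphi_\sigma(y)+\varepsilon^2$ are $O(\ln D)$-Lipschitz in $(y,\sigma)$. We split $x=x'+x''$, where $x'$ is the projection on $\operatorname{span}(\theta,\bar v)$. The event $|x'|>\ln D$ has superpolynomially small measure and can be ignored.

*Step 1: $m+\varepsilon\approx m_1$ outside a set of measure $O(\varepsilon^3)$.* The admissible functions
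$$\psi_\pm(y)=\varepsilon+\big(1+e^{-T(y-\kappa)\mp\ln^2D}\big)^{-1}$$
bound $1\{y>\kappa\}+\varepsilon$ from above and below, up to factors $\approx1$. They satisfy $\mathbb E_z\psi_\pm(y+\mu_\star z)\approx\psi_0(y)$.

Let $B$ be the set where $\langle\psi_\pm(g_w(x))\rangle/\langle\mathbb E_z\psi_\pm(v_w\cdot x+\mu_\star z)\rangle$ exceeds $1+D^{-0.04}$, or the set where it is below $1-D^{-0.04}$. If $\gamma(B)\ge\varepsilon^3$, averaging Lemma 3 with $\langle\cdot\rangle$ gives a contradiction. Here the exceptional $w$ are negligible by Lemma 5(b). So, outside these four sets,
$$m(x)+\varepsilon\approx\langle\psi_0(v_w\cdot x)\rangle\approx\big\langle\psi_0\big(\bar v\cdot x'+(v_w-\bar v)\cdot x''\big)\big\rangle,$$
where the second relation uses Lemma 7.

Again by Lemma 7, the logarithm of the last expression is $O(T^{-1}\ln D)$-Lipschitz in $x''$, and the mean of the expression over $x''$ is $\approx m_1(x)$. Gaussian concentration completes the step. In particular,
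$$\mathbb E_\gamma[\varepsilon/(m+\varepsilon)]\le N^{-9}, \tag{12}$$
which gives the last assertion of the proposition.

*Step 2: integrals against $1/m_1$.* We claim that, w.o.p. and outside a set of $w$ of $\langle\cdot\rangle$-mass $e^{-D^{0.8}}$,
$$\mathbb E_\gamma\frac{1\{g_w>\kappa\}}{m_1}\approx1,\qquad\frac{\sqrt N}2\,\mathbb E_\gamma\frac{1\{g_w=y\}}{m_1}=\rho_D+O(D^{-c}+y-\kappa) \tag{13}$$
for all lattice values $y\in(\kappa,\kappa+3]$. The first relation follows from Lemma 3 applied to $\psi_\pm/m_1$, by integrating over $x''$ and using Lemma 7.

For the second, take an even Schwartz function $k$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $k_T(y)=Tk(Ty)$. The function $m_1$ does not depend on $F$, so Lemma 1 applies to $H=\varepsilon1\{\theta\cdot\xi>0\}/m_1$. By (6), the left side equals $\mathbb E_\gamma[k_T(g_w-y)/m_1]+O(1/D)$.

Let $k^+(y)=CT(1+T^2y^2)^{-M}+\varepsilon^2$, with $M$ and then $C$ large. Both $k^+/m_1$ and $(k_T+k^+)/m_1$ are admissible. Moreover,
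$$k_T*\varphi_{\mu_\star}=\varphi_{\mu_\star}+O(\varepsilon^2),\qquad k^+*\varphi_{\mu_\star}\le C(\varphi_{\mu_\star}+\varepsilon^2).$$
Apply Lemma 3 to both functions, subtract, and integrate over $x''$. The result is
$$(1+O(D^{-c}))\,\mathbb E_\gamma\big[\varphi_{\hat\sigma}(y-\bar v\cdot x)/m_1\big]+O(1/D).$$

For $y\in[\kappa,\kappa+3]$, the ratio $\varphi_\sigma(y-h)/\Phi((h-\kappa)/\sigma)$ and its first derivatives grow at most polynomially in $h$. So we can drop $\varepsilon$ from $m_1$, and the expectation is Lipschitz in $(y,\hat r,\hat s,\hat V)$. At $y=\kappa$ the ratio equals $\mathcal G'(h)$. Lemma 6 now gives (13).

*Step 3: the true density.* By Step 1, (13) also holds with $m+\varepsilon$ in place of $m_1$. Let
$$d(w)=\mathbb E_\gamma\Big[1\{g_w>\kappa\}\Big(\frac1m-\frac1{m+\varepsilon}\Big)\Big]\ge0 .$$
By (12), $\langle d\rangle\le N^{-9}$. Exclude the $w$ that violate (13) or have $d(w)>1/N$. By (11) and Markov's inequality, their $\mathbb Q$-measure is at most $N^{-9}+2N^{-8}+e^{-D^{0.8}}/\varepsilon$. For all other $w$, (13) holds with $m$ in place of $m_1$. Since $m\le1$, both (a) and (b) follow from (11). ∎

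## Appendix E: The core and the isolated solutions

**Lemma 9.** *For $c_0$ small, any two elements of the core are joined by a path of solutions.*

*Proof.* Let $w,w'$ be in the core, and put $s_\mu=1+\min(\ell_\mu(w),\ell_\mu(w'))$. Flipping a coordinate $i$ where they differ changes the level vector by $-w_ia_i$. Subtract from these increments their average, and divide coordinate $\mu$ by $s_\mu$.

The resulting vectors sum to zero, and by (1) their norms are at most $2\sqrt{2c_0/\ln N}$. By (T5), some order keeps every partial sum below 1 in sup norm. In that order, level $\mu$ differs from its linear interpolation by less than $s_\mu$. The interpolation is at least $s_\mu-1$, so the level is always an integer greater than $-1$. ∎

*Proof of Theorem 2(b).* The first claim is Lemma 5(b). For the second, fix $\lceil cN\rceil$ weights arbitrarily. Their contribution has norm at most $C\sqrt c\,N$. For small $c$, Lemma 5(a) and (T4) provide a completion with all levels at least $c'N/\sqrt P$. This satisfies (1) when $N\ge C_0P\sqrt{\ln P}$. ∎

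*Proof of Theorem 2(a).* Let $w^I$ be $w$ with the coordinates in $I$ flipped, and put
$$B_{w,I}=\{x:\ g_w(x)>\kappa\ge g_{w^I}(x)\}.$$
We first show that, outside an event of $\mathbb Q$-measure $o(1)$,
$$\gamma(B_{w,I})\ge c_1\sqrt{d/N}\qquad\text{whenever }1\le d=|I|\le\max(R,1). \tag{14}$$

The definition of $R$ ensures that
$$d\ln(eN/d)\le c_2P\sqrt{d/N}\qquad(1\le d\le R), \tag{15}$$
where $c_2\to0$ as $c\to0$. So there are at most $e^{2c_2P}$ sets $I$. By a union bound, w.o.p. every Gram matrix of $\theta$ and $(f_i)_{i\in I}$ has spectrum in $[1/2,2]$.

Let $S_I=\sum_{i\in I}w_i\operatorname{sign}(f_i\cdot\xi)$. Write the Gaussian vector $(\theta\cdot\xi,(f_i\cdot\xi)_{i\in I})$ as $y+z/\sqrt2$, with $z$ standard and independent of $y$. By symmetry and Markov's inequality, the following hold together with probability at least $1/4$:

- $\mathbb E[S_I\mid y]\ge0$;
- the teacher coordinate of $y$, and at least half of the other coordinates, are bounded by $C$.

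Given such a $y$, the signs are independent and $S_I$ has variance at least $cd$. The Paley–Zygmund inequality then shows that $H_I=1\{\theta\cdot\xi>0,\ S_I\ge c_3\sqrt d\}$ has mean at least $c$.

Condition on $(f_i)_{i\in I}$, and apply Lemma 2 to $H_I$ and the other $N-d$ features. For fixed $w$ it holds for all $I$, except with probability $e^{-cD\ln D}$. Also $|v_w|\le C$ except with probability $e^{-KD}$, where $K$ is as large as we wish.

These exceptions have $\mathbb Q$-measure $o(1)$, because w.o.p. either $Z=0$ or $Z\ge2^Ne^{-CD}$. This is trivial for $N\le C_0P$ and is Lemma 5(b) otherwise. Outside the exceptions, each lattice value of $S_{I^c}$ of size $O(\sqrt N)$ occurs jointly with $H_I=1$ with probability at least $c/\sqrt N$.

Let $S_{\min}$ be the value of $\sqrt Ng_w$ at level zero. Let $k$ be the least integer of the parity of $d$ with $k\ge c_3\sqrt d$. Exactly $k$ lattice values satisfy $|S_{I^c}-S_{\min}+1|\le k-1$. Each of them, together with $H_I=1$, implies $\xi\in B_{w,I}$. This proves (14).

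We now use the observation of Gong and Li [4] that $1/Z$ can only increase when patterns are added. Fix $I$ with $d\le R$, and put $p=c_1\sqrt{d/N}$ and $j=\lfloor Pp/e\rfloor$.

In the model with $P+j$ patterns, consider the event that (14) holds and exactly $j$ patterns lie in $B_{w,I}$. Every pattern in $B_{w,I}$ is satisfied by $w$. Choosing the $j$ positions and using $Z_{P+j}\le Z_P$, we get
$$1\ge\binom{P+j}jp^j\;\mathbb Q\big(\text{(14) holds and }w^I\text{ is a solution}\big).$$
The prefactor is at least $e^j$. By (15), the sum of $e^{-j}$ over all $I$ is at most $e\sum_{d\le R}(eN/d)^{-d}=o(1)$. ∎

## Appendix F: The melting transition

We prove Theorem 3. Let $L=\log_2N$. If $P/\sqrt N\ge CL$ with $C$ large, then $R\ge1$ and $\lambda\ge2L$, and Theorem 2 gives the claim. We may therefore assume $\lambda=O(L)$, which implies $N\ge D^{3/2}$. Set
$$b=\lceil L^{1/3}\rceil,\qquad\tau=\lceil L^8\rceil,\qquad c_{\mu i}=w_i\operatorname{sign}(f_i\cdot x^\mu).$$
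Flipping $w_i$ changes $\ell_\mu$ by $-c_{\mu i}$. Let $n_\ell$ be the number of patterns at level $\ell$.

### 1. Poisson statistics

Apply Proposition 8(b) successively for $\mu=1,\dots,P$. It shows that the variables $\min(\ell_\mu,2\tau+1)$ are within total variation $O(L\tau D^{-c})=o(1)$ of i.i.d. variables that take each value $0,\dots,2\tau$ with probability $\lambda/P$.

Hence $n_0$ is within total variation $o(1)$ of $\mathsf N$. Uniformly in $\lambda$, we have $\mathbb P(|\mathsf N-L|\le L^{0.4})=O(L^{-0.1})$. Elements of the core have no pattern at level zero, so no element of $\mathcal C$ is isolated. It therefore suffices to prove the following, up to events of measure $o(1)$:

- if $n_0\ge L+L^{0.4}$, then $w$ is isolated;
- if $n_0\le L-2b$, then $w$ is connected to the core.

### 2. Available flips

For a set $J$ of patterns and signs $\varsigma\in\{\pm1\}^J$, let $I(J,\varsigma)=\{i:c_{\mu i}=\varsigma_\mu\ \forall\mu\in J\}$. We claim that, with $\mathbb Q$-probability $1-o(1)$,
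$$|I(J,\varsigma)|=\big(1+O(L2^{-b/4})\big)N2^{-|J|}\qquad\text{for all }|J|\le L-b\text{ and all }\varsigma. \tag{16}$$

Fix $J$, $\varsigma$ and $\mu\notin J$. The set $I=I(J,\varsigma)$ is $\mathcal F_\mu$-measurable. Suppose $|I|\ge2^b$. By (4), we can apply (T1) with $p=1+\varepsilon_0|I|$, which gives
$$\gamma\Big(\Big|\sum_{i\in I}w_i\operatorname{sign}(f_i\cdot x)\Big|>2^{-b/4}|I|\Big)\le4\exp(-2^{b/2}/4).$$
By (11), on the event $m_\mu(x^\mu)\ge D^{-K}$ the corresponding $\mathbb Q$-measure is at most $D^K$ times larger.

There are $e^{O(L^2)}$ triples $(J,\varsigma,\mu)$, and $2^{b/2}\gg L^2$. So with probability $1-o(1)$, every such set is split almost evenly by every further pattern. Induction on $|J|$ gives (16).

### 3. Isolation when $n_0\ge L+L^{0.4}$

Condition on $F$, $w$ and the set of indices $\mu$ at level zero, and assume (14). Reveal these patterns in order. Say that index $i$ *survives* as long as all revealed $c_{\mu i}$ equal $-1$. By (16), with probability $1-o(1)$ at most $2^{b+2}$ indices survive the first $\lfloor L\rfloor-b$ patterns.

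A pattern in $B_{w,\{i\}}$ has level zero and $c_{\mu i}=1$. So (14) and Proposition 8 give
$$\mathbb Q(c_{\mu i}=1\mid\mathcal F_\mu,\ \ell_\mu=0)\ge c\qquad\text{for every }i,$$
outside the exceptional event of that proposition. At least $L^{0.4}$ patterns remain to be revealed. The probability that some index survives them all is at most
$$2^{b+2}(1-c)^{L^{0.4}}+NP\cdot N^{-5}+o(1)=o(1).$$
If no index survives, $w$ is isolated.

### 4. Escape to the core when $n_0\le L-2b$

We may assume $\lambda\le1.01L$, since otherwise this case has probability $o(1)$. By Chernoff's bound, with probability $1-o(1)$ we have $n_\ell\le1.02L$ for all $\ell\le2\tau$. Proposition 8(b) and Markov's inequality also give
$$\sum_{\mu:\ \ell_\mu>2\tau}\ell_\mu^{-2}\le L^{-3} \tag{17}$$
with probability $1-o(1)$. Fix an instance and a solution with these properties and (16).

We build a random path of $\tau$ flips. It pushes up the lowest patterns, as in the push-the-laggard strategy for Aldous's "up the river" problem [17]. Patterns that start above level $2\tau$ keep at least half their level, so (17) controls them.

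Give each of the other patterns a *floor*, initially zero. Its *gap* is its level minus its floor. One step is as follows.

1. Let $J$ be the set of patterns with zero gap. Stop if $|J|>L-2b$.
2. Flip an index chosen uniformly among the unused $i$ with $c_{\mu i}=-1$ for all $\mu\in J$.
3. Independently for each pattern that now has a positive gap, raise its floor by one with probability $q=1/(100\sqrt\tau)$.

By (16) the required index exists. Gaps stay nonnegative, so the path consists of solutions. The process does not stop at time zero, because $n_0\le L-2b$.

We compare each gap with an *ideal chain* with kernel $\mathsf p$. This chain moves from $0$ to $1$, and from any other state by $\pm1$ with equal probability. If the result is positive, it is then lowered by one with probability $q$.

Take any $b$ patterns, and apply (16) to their union with $J$. Their joint transition probabilities agree with those of independent ideal chains up to a factor $1+O(L2^{-b/4}+\tau2^{-b})=1+o(1/\tau)$. So the probability of any joint trajectory of these patterns, with no earlier stop, is at most twice the ideal one.

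*The ideal chain.* Let $\pi=(\frac12,1,1,\dots)$. The initial occupation numbers are at most $1.02L(\pi+\frac12\delta_0)$. A direct computation gives $\pi\mathsf p=\pi+q\delta_0$, and hence
$$\pi\mathsf p^t=\pi+q\sum_{j<t}\delta_0\mathsf p^j. \tag{18}$$

Put $u_j=\mathsf p^j(0,0)$. Then $u_j\le\frac12+q$ for $j\ge1$. Started from zero, the chain at time $\tau$ has second moment at most $\tau$ and mean at least $\sum_{j<\tau}u_j-q\tau$. Therefore
$$q\sum_{j<\tau}u_j\le q\sqrt\tau+q^2\tau=0.0101 .$$
At each time $1\le t\le\tau$, the ideal expected number of zero gaps is thus at most
$$1.02L\big(\tfrac12+0.0101+\tfrac14+\tfrac q2\big)\le0.8L .$$

*The process does not stop.* Restricted to no earlier stop, the $b$-th factorial moment of $|J|$ at time $t\ge1$ is at most $2(0.8L)^b$. The probability of stopping at that time is therefore at most $2\big(0.8L/(L-3b)\big)^b=o(1/\tau)$.

*The endpoint is in the core.* In the ideal chain, the floor rises with conditional probability at least $q/2$ at each step. So all floors end above $q\tau/4$, except with probability $O(L\tau e^{-c\sqrt\tau})$.

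By (18), the final ideal occupation measure is at most $1.02L$ times the sum of $\pi$ and a measure of mass at most $q\tau+1$. Hence
$$\mathbb E\Big[\sum_\mu(\text{gap}_\mu+q\tau/4)^{-2};\ \text{no stop}\Big]\le\frac{CL}{q\tau}=O(L^{-3}).$$

Together with (17), this shows that with positive probability the path ends at a solution with $\sum_\mu(\ell_\mu+1)^{-2}=O(L^{-3})$. That solution satisfies (1), so $w\in\mathcal C$.

This proves the two formulas of Theorem 3. The three listed consequences follow from $\log_2N_\star\sim2\log_2P$, from $\rho_D\to\rho$, and from the law of large numbers and the central limit theorem for $\mathsf N$. ∎
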